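# Extrapolating Without Coverage: Sharp Bounds for Bilinear Transduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilinear transduction predicts at an out-of-support point by pairing an embedding of a training anchor with an embedding of the displacement from that anchor. Its existing guarantees come from matrix completion and need a block coverage condition. We show that, for training data with a density on a convex set, the standard anchor rule never meets this condition. We then prove a guarantee that needs no coverage, exact low rank or non-degeneracy. It uses instead the agreement between anchors, which can be measured and enforced without labels. At distance $t<1$ data widths from the support, the exponent of the condition number drops from $4$ to $2t$, which is optimal. For targets of infinite rank, we determine exactly which rates of spectral decay permit extrapolation.

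## 1 Introduction

A predictor trained on one region of input space is often queried on another. A robot shown goals on the right half of a table may be asked to reach the left half. Reweighting cannot help here, because the training density vanishes at the query. Any guarantee must come from structure in the target $h_\star$.

Netanyahu et al. (2023) proposed one such structure. They write a query as $x=x'+\Delta$, with $x'$ a training point, and predict $\langle f(\Delta),g(x')\rangle$ using $p$-dimensional embeddings. Their main theorem reads

$$\mathcal R_{\rm test}\le \kappa_0^2\Big(1+64\frac{M^4}{\sigma^4}\Big)\mathcal R_{\rm train}\qquad\text{if }\ \mathcal R_{\rm train}\le\frac{\sigma^2}{4\kappa_0}.\tag{1.1}$$

It assumes that the pairs $(\Delta,x')$ satisfy a block coverage condition with constant $\kappa_0$. It also assumes that the target is bounded by $M$, has rank exactly $p$, and has $p$-th singular value at least $\sigma>0$ on a training block. (We normalize $\sigma$ as in their Theorem 2.) Simchowitz et al. (2023) allow gradual spectral decay, but keep coverage and add a covariance comparison between blocks.

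Both analyses treat $h_\star(\Delta+x')$ as an arbitrary matrix indexed by $\Delta$ and $x'$. We use the fact that its entries depend only on the *sum* of the indices. Approximate low rank then forces approximate linear recurrences, and these carry accuracy across the boundary of the support.

We (i) prove a risk bound without the three assumptions above, in which $(M/\sigma)^4$ becomes $(M/(\sigma+\epsilon))^{2t}$ up to logarithms, where $\epsilon$ is the error level. We (ii) show that no method attains a smaller exponent. Finally, (iii) for targets whose rank-$p$ approximation errors are at most $a_p$, we show that extrapolation is possible exactly when $\sum_p p^{-2}\log(1/a_p)=\infty$.

## 2 Setup

**Notation.** Inputs lie in $\mathbb R^d$, outputs are scalar, and the loss is squared error. Vector outputs can be treated one coordinate at a time. We write $|A|$ for volume, $\|\cdot\|_A$ for the Lebesgue $L^2(A)$ norm, and $s_j$ for the $j$-th singular value. Kernels are identified with their integral operators.

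**Out-of-Support (OOS).** The training distribution is supported on a convex body $K$. Given a radius $\rho\ge0$ and the closed unit ball $\mathbb B$, put

$$D=K-K+\rho\mathbb B,\qquad K_t=K+tD.$$

For $\rho=0$, the set $D$ consists of the differences seen in training, and $t$ is distance in units of the data width. For example, $K=[0,1]$ gives $K_t=[-t,1+t]$. Taking $\rho>0$ admits queries more than one data width away.

**Assumption 2.1 (Bounded densities).** The density of $\mathcal D_{\rm train}$ lies between $1/(\kappa|K|)$ and $\kappa/|K|$ on $K$. For some $t\in(0,1)$, $\mathcal D_{\rm test}$ is supported in $K_t$ and has density at most $\kappa/|K|$.

This assumption is in force throughout. Constants $C$ depend only on $K,\rho,t,\kappa$ and may change from line to line.

**Transduction.** A predictor of *width* $p$ is a kernel $\bar h_\theta(\Delta,x')=\langle f_\theta(\Delta),g_\theta(x')\rangle$, with square-integrable $f_\theta:D\to\mathbb R^p$ and $g_\theta:K\to\mathbb R^p$. At a query $x$, it draws an anchor $x'\sim\mathcal D_{\rm train}$ conditioned on $x-x'\in D$ and outputs $\bar h_\theta(x-x',x')$. This is the rule of Netanyahu et al., with the training set replaced by its support.

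Let $\bar{\mathcal D}_{\rm train}$ and $\bar{\mathcal D}_{\rm test}$ be the resulting laws of $(x-x',x')$. Let $\mathcal R_{\rm train}(\theta)$ and $\mathcal R_{\rm test}(\theta)$ be the corresponding mean squared errors against $h_\star(x)$.

**Combinatorial coverage.** The condition behind (1.1) asks for product distributions $\mathcal D_{i\otimes j}=\mathcal D_{\Delta,i}\otimes\mathcal D_{X,j}$, $i,j\in\{1,2\}$, with

$$\sum_{(i,j)\ne(2,2)}\mathcal D_{i\otimes j}\le\kappa_0\bar{\mathcal D}_{\rm train},\qquad \bar{\mathcal D}_{\rm test}\le\kappa_0\sum_{i,j}\mathcal D_{i\otimes j}.\tag{2.1}$$

## 3 Conditions and Algorithm for Extrapolation Without Coverage

We first explain why coverage must be replaced, and then state the new guarantees. Proofs are in Appendix B.

### 3.1 Transductive Predictors: Why Coverage Fails

**Proposition 3.1.** *If $\mathcal D_{\rm test}(K)<1$, then (2.1) fails for every finite $\kappa_0$.*

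An OOS query uses differences that reach the boundary of $K-K$, and in training those differences occur with vanishingly few anchors. A more conservative anchor rule can restore (2.1) in some cases. For the rule above, however, (1.1) does not apply even on an interval or a box.

### 3.2 Bilinear Representations with Agreeing Anchors

Let $\mu$ be the uniform distribution on $D\times K$, with $L^2$ norm $\|\cdot\|_\mu$. For a function $h$, define the kernel $H[h](\Delta,x')=h(\Delta+x')$. Our bounds involve three quantities, and we place no restriction on any of them.

**Definition 3.1 (Anchor disagreement).** $V(\theta)=\mathbb E_\mu\operatorname{Var}_\mu\big(\bar h_\theta(\Delta,x')\mid\Delta+x'\big)$.

This is the variance of the prediction over the anchors of one query. It does not involve labels.

**Definition 3.2 (Transducibility defect).** $\eta_p(h)=\min\{\|H[h]-L\|_\mu:\operatorname{rank}L\le p\}$.

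The bilinear transducibility assumption of Netanyahu et al. gives $\eta_p(h_\star)=0$.

**Definition 3.3 (Conditioning).** $\sigma_p(h)\ge0$ is the $p$-th singular value of the kernel $h((x+x')/2)$, for $x,x'$ uniform on $K$.

This is the singular value of a product block of training pairs, so it plays the role of $\sigma$ in (1.1).

**Theorem 1.** *Let $\theta$ be any predictor of width $p$. Let $M,\epsilon>0$ satisfy*

$$M\ge\max\{\|H[h_\star]\|_\mu,\|\bar h_\theta\|_\mu\},\qquad \epsilon^2\ge\mathcal R_{\rm train}(\theta)+V(\theta)+\eta_p(h_\star)^2 .$$

*Put $\sigma=\sigma_p(h_\star)$ and $Z=3+M/(\sigma+\epsilon)$. Then*

$$\mathcal R_{\rm test}(\theta)\le\epsilon^2\,Z^{2t}\,(Cp\log^2Z)^{4p+2d+4}.\tag{3.1}$$

Fix $p$ and ignore logarithms. If $\sigma>0$, the bound is linear in $\epsilon^2$, with amplification $(M/\sigma)^{2t}$. If $\sigma=0$, as happens when the model is wider than the rank of the target, the bound is $\epsilon^{2(1-t)}M^{2t}$ for $\epsilon\le M$. It therefore still tends to zero with $\epsilon$.

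For large widths, a different argument gives a better dependence on $p$.

**Theorem 2.** *In the setting of Theorem 1, let $\rho=0$ and $\Lambda=\log(3+M/\epsilon)$. Then*

$$\mathcal R_{\rm test}(\theta)\le Cp\,\Lambda^{2d+2}\,\epsilon^2\exp\Big(2t\Lambda+8\sqrt{p(1+t\Lambda)}\Big).$$

Applying that argument at many ranks settles the case of infinite rank. Given $1\ge a_1\ge a_2\ge\dots>0$, let $\mathcal F$ be the class of functions with $|h|\le1$ on $K_1$ and $\eta_p(h)\le a_p$ for all $p$. Define

$$\omega(\epsilon)=\sup\big\{\|h-h'\|_{L^2(\mathcal D_{\rm test})}:h,h'\in\mathcal F,\ \|h-h'\|_{L^2(\mathcal D_{\rm train})}\le\epsilon\big\}.$$

**Theorem 3.** *Let $\rho=0$ and $\mathcal D_{\rm test}(K)<1$. If*

$$\sum_{p\ge1}\frac{\log(1/a_p)}{p^2}=\infty,\tag{3.2}$$

*then $\omega(\epsilon)\to0$ as $\epsilon\to0$. If the series converges, then $\omega(0)>0$.*

Under (3.2), any member of $\mathcal F$ that fits the training distribution extrapolates. Otherwise no method can extrapolate over all of $\mathcal F$, even from unlimited noiseless data. The rate $a_p=e^{-p/\log(p+2)}$ suffices, whereas $a_p=e^{-p^{0.99}}$ does not.

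### 3.3 An Algorithm: Anchor Reconciliation

A post-processing step that uses no labels removes both $V(\theta)$ and the norm bound on the predictor from Theorem 1.

> **Algorithm 1: Anchor Reconciliation**
>
> 1. **Input:** a trained predictor $\theta$, width $p$, radius $M$, tolerance $\epsilon$.
> 2. **Train:** among width-$p$ predictors with $\|\bar h_\vartheta\|_\mu\le M$, minimize $\mathbb E_{\bar{\mathcal D}_{\rm train}}(\bar h_\vartheta-\bar h_\theta)^2+V(\vartheta)$ to within $\epsilon^2$.
> 3. **Test:** predict with $\vartheta$, using the same anchor rule.

**Corollary 3.2.** *If $M\ge\|H[h_\star]\|_\mu$ and $\epsilon^2\ge\mathcal R_{\rm train}(\theta)+\eta_p(h_\star)^2$, then the output of Algorithm 1 satisfies (3.1).*

Thus, of the three assumptions behind (1.1), bounded transducibility alone lets the training risk control the test risk.

## 4 Analytical Examples

We ask which features of these bounds are necessary.

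**Can the exponent $2t$ be lowered?** It cannot, for any $K$, $\rho$ or $t$.

**Proposition 4.1.** *Let the training and test distributions be uniform on $K$ and $K_t$. Let $\sigma\ge0$, $\epsilon>0$ and $Y=M/(\sigma+\epsilon)\ge e^2$. There are functions $h_0,h_1$, bounded by $M$ on $K_1$, with $\eta_1(h_i)=0$ and $\sigma_1(h_i)\ge\sigma$, such that*

$$\sup_K|h_1-h_0|\le\epsilon,\qquad \mathbb E_{\mathcal D_{\rm test}}(h_1-h_0)^2\ge e^{-8}\epsilon^2Y^{2t}(\log Y)^{-3d}.$$

The predictor $H[h_1]$ has $V=0$ and training risk at most $\epsilon^2$ for both targets. Any procedure given this predictor incurs at least a quarter of the displayed lower bound on one of them.

**Is the disagreement term needed?** Without post-processing, yes. Take $\rho=0$, uniform training data on $[0,1]$, uniform test data on $[1,1+t]$, and $h_\star=1$. For $0<s\le1-t$, let

$$\bar h_\theta(\Delta,x')=1+s^{-1/2}\mathbf 1\{\Delta>1-s\}.$$

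Here $p=\sigma=1$ and $\eta_1=0$, and we may take $M=2$. The event $\Delta>1-s$ has probability $s^2/2$ in training and at least $s$ at test time. So $\mathcal R_{\rm train}=s/2$, while $\mathcal R_{\rm test}\ge1$.

**Is the square root in Theorem 2 needed?** Yes, up to its constant. Take $K=[-1,1]$, uniform distributions on $K$ and $K_t$, and $t\le1/100$. Let $h_\star=0$ and $\bar h_\theta=H[\epsilon T_{p-1}]$, where $T_{p-1}$ is the Chebyshev polynomial. We may take $M=6^p\epsilon$, so $\Lambda\le3p$. On $[1+t,1+2t]$ we have $T_{p-1}\ge\frac12(1+\sqrt{2t})^{p-1}$. Since $\log(1+\sqrt{2t})\ge1.3\sqrt t$, it follows that

$$\mathcal R_{\rm test}\ge C^{-1}\epsilon^2e^{2.6p\sqrt t}\ge C^{-1}\epsilon^2\exp\big(2t\Lambda+\sqrt{pt\Lambda}\big).$$

## 5 Abridged Related Work

The proof of (1.1) adapts the block completion analysis of Shah et al. (2020). The closest later result is that of Simchowitz et al. (2023), who treat Hilbert-valued embeddings with polynomially decaying spectra, under block coverage and domination of feature covariances. Theorem 3 shows what decay is required once those conditions are dropped. Ousherovitch and Wang (2026) carry the bound of Netanyahu et al. over to spaces of tasks, and Jung et al. (2026) apply the same matrix completion reduction to flow policies. Our argument completes no missing block and rests on translation structure. Appendix A credits the tools it uses.

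## 6 Discussion

Agreement between anchors can take the place of coverage, and it yields the optimal dependence on conditioning at each distance. The results have a narrower ambient setting than (1.1), which allows arbitrary groups and has no explicit factor in $p$ or $d$. We need Euclidean inputs, a convex support and bounded densities, and our bounds grow at least exponentially with $d$. The defect $\eta_p(h_\star)$ concerns the target outside the support, so training labels cannot verify it. All statements are about population risks, and we do not claim that Algorithm 1 is computationally efficient. The best logarithmic factor in (3.1) remains open.

## A Unabridged Related Work

**Exponential polynomials.** The identity $h(x+y)=\langle f(x),g(y)\rangle$ is Levi-Civita's functional equation, whose regular solutions are exponential polynomials. The Turán–Nazarov inequality (Nazarov, 1993) controls these off an interval in terms of their exponents. Here the identity holds only approximately, and no bound on exponents is given.

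**Other structural conditions.** Demanet and Townsend (2016) obtain distance-dependent fractional powers of the noise for analytic functions. Kalavasis et al. (2024) prove transfer inequalities for polynomials without bounded density ratios. Šola et al. (2026) identify interaction models from axis-aligned data.

**Quasi-analyticity.** The series (3.2) is the one familiar from the Denjoy–Carleman and Beurling theorems (see Koosis, 1988). Beurling's theorem concerns approximants of bounded frequency, whereas Theorem 3 allows arbitrary low-rank kernels. Its negative half uses the classical infinite convolution construction (Ingham, 1934).

**Borrowed techniques.** Variation across anchors has been used to estimate uncertainty (Thiagarajan et al., 2022), and consistency across anchors has been used as an unlabeled training signal (Wetzel et al., 2022). Our shift operators follow realization theory (Ho and Kalman, 1966). The determinant pigeonhole is a form of the elliptical potential argument (Abbasi-Yadkori et al., 2011). Splitting a recurrence into slow and fast roots is standard. Reduction to chords is familiar from multivariate Chebyshev problems (Kroó and Schmidt, 1997).

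## B Theoretical Results

The proofs are arranged as follows.

- B.1 reduces the test risk to the norm of one error function and proves Proposition 3.1.
- B.2 bounds approximate solutions of recurrences.
- B.3 proves Theorem 1, Corollary 3.2 and Proposition 4.1.
- B.4 proves Theorem 2.
- B.5 proves Theorem 3.

### B.1 Geometry and Reduction to an Error Function

Translate and dilate so that $|K|=1$ and $0\in\operatorname{int}K$. Fix $\beta\ge2$ with $D\subset\beta K$. The set $D$ is symmetric, $K\subset D$, and $K_t\subset2D$. We use two consequences.

**(G1)** For $0\le s\le1/2$, we have $K_t\subset(1-s)K_{t+4s}$. Indeed, $x/(1-s)=x+\frac{s}{1-s}x\in K_t+4sD$ for $x\in K_t$.

**(G2)** For $0<\delta\le1$, at most $(5/\delta)^d$ sets $x_0+\delta D$ with $x_0\in K_t$ cover $K_t$. This is the volume bound for a maximal separated set.

If $x=y+tv$ with $y\in K$ and $v\in D$, then every point of $ty+(1-t)K$ is an admissible anchor for $x$. So the admissible anchors have volume at least $(1-t)^d$, and $\bar{\mathcal D}_{\rm test}\le C\mu$. The law $\bar{\mathcal D}_{\rm train}$ has density between $\kappa^{-2}$ and $\kappa^2$ on

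$$T=\{(\Delta,x'):x'\in K,\ x'+\Delta\in K\}\subset D\times K.$$

In the setting of Theorem 1, let $h_1=h_\star$, and let $L_1$ be a rank-$p$ truncated singular value decomposition of $H[h_\star]$. Let $L_2=\bar h_\theta$ and $h_2(x)=\mathbb E_\mu[\bar h_\theta\mid\Delta+x'=x]$. For $i=1,2$,

$$\|H[h_i]-L_i\|_\mu\le\epsilon,\qquad \|H[h_i]\|_\mu,\ \|L_i\|_\mu\le M,\qquad \|L_i-H[h_\star]\|_T\le C\epsilon.\tag{B.1}$$

Set $E=h_2-h_1$. Since $\|E\|_K=\|H[E]\|_T$, the triangle inequality and the density bounds give

$$\|E\|_K\le C\epsilon,\qquad \mathcal R_{\rm test}(\theta)\le C\big(\epsilon^2+\|E\|_{K_t}^2\big).\tag{B.2}$$

**Proof of Proposition 3.1.** Suppose (2.1) holds. Let $S$ be the union of the supports of $\mathcal D_{\Delta,1}$ and $\mathcal D_{\Delta,2}$, and let $S'$ be the support of $\mathcal D_{X,1}$. Then $S\times S'\subset T$. Also $|S'|>0$, because $\mathcal D_{X,1}\le\kappa_0\mathcal D_{\rm train}$. For $\Delta\in S$, the convex set $K\cap(K-\Delta)$ contains $S'$ and so has interior. Hence $S\subset\operatorname{int}(K-K)$.

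For almost every test query $x$, the conditional support of $\Delta$ is the convex body $(x-K)\cap D$, and it lies in $S$. Choose such an $x\notin K$. Since $S\subset\operatorname{int}D$, this body is both relatively open and closed in $x-K$, so it equals $x-K$. Thus $x-K\subset K-K$. This is impossible: a linear functional with $\ell(x)>\max_K\ell$ has a larger maximum on $x-K$ than on $K-K$. ∎

### B.2 Extrapolation for Approximate Recurrences

**Lemma B.1.** *Let $X_0,\dots,X_N$ lie in a complex normed space. Let $1\le R\le e$, $1\le n=n_1+n_2\le N$, and*

$$c(z)=\prod_{j=1}^{n_1}(z-z_j)\prod_{j=1}^{n_2}(1-w_jz)=\sum_{l=0}^nc_lz^l,\qquad |z_j|\le R,\quad|w_j|\le1/R.$$

*Suppose that*

1. *$\|X_k\|\le\alpha$ for $k<n$;*
2. *$\|\sum_lc_lX_{k+l}\|\le\alpha$ for $0\le k\le N-n$;*
3. *either $n_2=0$, or $\|X_k\|\le\alpha R^N$ for all $k$.*

*Then $\|X_k\|\le(22N)^n\alpha R^k$ for all $k$.*

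*Proof.* Let $S$ be the forward shift. We start with a forward estimate. Suppose $|\zeta_1|,\dots,|\zeta_l|\le1$ and $Y$ is a sequence of length at most $N+1$. Suppose the first $l$ terms of $Y$, and all terms of $\prod_j(S-\zeta_j)Y$, have norm at most $b$. Then the coefficients of $\prod_j(1-\zeta_jx)\sum_kY_kx^k$, up to the last index of $Y$, have norm at most $2^lb$. Dividing by one factor $1-\zeta_jx$ multiplies this bound by at most $N+1$. So every $\|Y_k\|\le(4N)^lb$.

Replace $X_k,z_j,w_j$ by $R^{-k}X_k,\ z_j/R,\ Rw_j$. Conditions 1 and 2 persist, and now $|z_j|,|w_j|\le1$. Put $Y=\prod_j(S-z_j)X$.

If $n_2>0$, the last $n$ terms of $X$ have norm at most $e^n\alpha$. Hence the last $n_2$ terms of $Y$ have norm at most $(2e)^n\alpha$. Reversing the sequence turns $1-w_jS$ into $S-w_j$, so the forward estimate gives $\|Y_k\|\le(4N)^{n_2}(2e)^n\alpha$. If $n_2=0$, this bound follows from condition 2.

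A second use of the forward estimate gives $\|X_k\|\le(8eN)^n\alpha$. Undoing the rescaling finishes the proof. ∎

### B.3 Extrapolation for Transduction Without Coverage

**Proof of Theorem 1.** Let $C_0\ge4$ and $C_1\ge1$ be constants chosen below. Put

$$\gamma=\log Z,\quad\delta=\frac{1-t}{17\gamma},\quad J=\lceil C_0p\gamma\rceil,\quad N=\lceil\beta J/\delta\rceil,\quad W=D/N.$$

Then $J\ge2p+2$, $\gamma\le N\le Cp\gamma^2$, and $W\subset(\delta/J)K$. Choose an integer $k_0$ with $t+16\delta\le k_0/N\le t+17\delta$. Note that $k_0\le N$ and $Z^{k_0/N}\le eZ^t$.

Fix $x_0\in K_t$. By (G1) we can write

$$x_0=y+k_0u,\qquad u=v/N,\qquad y\in(1-4\delta)K,\quad v\in(1-4\delta)D.$$

These choices give

$$u\in W,\qquad y+(2p+2)W\subset K,\qquad 2W+ku\subset D\quad(0\le k\le N).\tag{B.3}$$

We will show that

$$\|E\|_{x_0+W}\le(CN)^{2p+2+d/2}\,\epsilon Z^t.\tag{B.4}$$

Squaring, summing over the at most $(5N)^d$ sets from (G2), and using (B.2) then proves (3.1).

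#### B.3.1 The degenerate case: $\sigma\le C_1N\epsilon$

Here $M\le Z(\sigma+\epsilon)\le CN\epsilon Z$. Set $n=2p$ and $R=Z^{1/N}\le e$. Write $L_2-L_1=\langle f,g\rangle$ with $g:K\to\mathbb R^n$, and define

$$r(x')=\|E(\cdot+x')-\langle f(\cdot),g(x')\rangle\|_D,\qquad\bar r(x')=\|E(\cdot+x')\|_D.$$

By (B.1), $\|r\|_K\le C\epsilon$ and $\|\bar r\|_K\le CM$. Average over $y+W$, using Cauchy–Schwarz, (B.3) and $|W|\ge N^{-d}$. This produces a point $x'\in y+W$ with

$$\sum_{l=0}^n\frac{r(x'+lu)}{\epsilon}+\frac{\bar r(x')}{M}\le CpN^{d/2}.$$

The $n+1$ vectors $g(x'+lu)$ are linearly dependent, say $\sum_lc_lg(x'+lu)=0$. After multiplication by a scalar, the polynomial $\sum_lc_lz^l$ has the form in Lemma B.1; any missing degree is supplied by factors with $w_j=0$. In particular, $\sum_l|c_l|\le4^n$.

Let $X_k=E(\cdot+x'+ku)\in L^2(2W)$. We check the three conditions using (B.3).

1. For $k<n$, the set $2W+x'+ku$ lies in $K$, so $\|X_k\|\le C\epsilon$.
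2. The bilinear terms cancel, so $\|\sum_lc_lX_{k+l}\|\le\sum_l|c_l|\,r(x'+lu)$.
3. For every $k$, $\|X_k\|\le\bar r(x')\le CpN^{1+d/2}\epsilon R^N$.

Lemma B.1 therefore applies with $\alpha=C^pN^{1+d/2}\epsilon$. Since $x_0+W\subset x'+k_0u+2W$, its conclusion at $k_0$ gives (B.4).

#### B.3.2 The non-degenerate case: $\sigma>C_1N\epsilon$

Here $M/\sigma\le2Z$. We construct a recurrence that has no fast roots. The constants in Steps 1 and 4 depend on neither $C_0$ nor $C_1$.

**Step 1: a well-conditioned block.** Write $v=a-b+w$, with $a,b\in(1-4\delta)K$ and $w\in\rho\mathbb B$. Let

$$Q=(K-a)/2,\qquad P_j=(1-2\delta+j\delta/J)K\quad(0\le j\le J).$$

We have $Q\subset K-a\subset D$ and $Q+v\subset K-b+w\subset D$. By convexity, $Q+ku\subset D$ for $0\le k\le N$.

The block $Q\times\frac12(K+a)$ lies in both $T$ and $Q\times P_0$. On it, $H[h_\star]$ is a rescaling of the kernel in Definition 3.3. Its $p$-th singular value with respect to Lebesgue measure is $2^{-d}\sigma$. For large $C_1$, Weyl's inequality and (B.1) give

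$$s_p(L_i|_{Q\times P_j})\ge\sigma':=2^{-d-1}\sigma\qquad\text{for all }i,j.\tag{B.5}$$

Let $U_i\subset L^2(K)$ be the complex span of the $p$ anchor features of $L_i$. The map $\xi\mapsto\int_QL_i(\Delta,\cdot)\xi(\Delta)\,d\Delta$ takes $L^2(Q)$ into $U_i$ and has norm at most $CM$. By (B.5), $\dim U_i=p$, and each $\psi\in U_i$ has a preimage of norm at most $\|\psi\|_{P_0}/\sigma'$. Hence

$$\|\psi\|_K\le CZ\|\psi\|_{P_0}\qquad(\psi\in U_i).\tag{B.6}$$

**Step 2: a set on which shifts are bounded.** Let $\Sigma_{i,j}$ be the Gram matrix on $P_j$ of a fixed basis of $U_i$. These matrices increase with $j$. By (B.6), the total increase of $\sum_i\log\det\Sigma_{i,j}$ is at most $4p\log(CZ)$. Choose $C_0$ so that this is at most $J\log4$.

Then some step $j\to j+1$ has increase at most $\log4$. Every eigenvalue of $\Sigma_{i,j}^{-1}\Sigma_{i,j+1}$ is at least $1$, so at this step each is at most $4$. Put $P=P_j$. Since $P+u\subset P_{j+1}$,

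$$\|\psi(\cdot+u)\|_P\le2\|\psi\|_P\qquad(\psi\in U_1\cup U_2).$$

**Step 3: shift operators.** Define $A_i$ on $L^2(P)$ by $A_i(\psi|_P)=\psi(\cdot+u)|_P$ for $\psi\in U_i$, and by zero on the orthogonal complement. It has rank at most $p$ and norm at most $2$. Put

$$\Phi_i(\Delta)=h_i(\Delta+\cdot)|_P,\qquad r_i(\Delta)=\|h_i(\Delta+\cdot)-L_i(\Delta,\cdot)\|_K.$$

Then $\|r_i\|_D\le C\epsilon$. Comparing with $L_i(\Delta,\cdot)\in U_i$ on $P$ and on $P+u$ gives, for almost every $\Delta\in D$,

$$\|\Phi_i(\Delta+u)-A_i\Phi_i(\Delta)\|_P\le3r_i(\Delta).\tag{B.7}$$

**Step 4: their eigenvalues.** Let $z$ be an eigenvalue of $A_i$ with $|z|\ge1$. Choose a unit vector $\xi$ with $A_i^*\xi=\bar z\xi$. It lies in the range of $A_i^*$, and hence in $U_i|_P$.

Set $\varphi(\Delta)=\langle\Phi_i(\Delta),\xi\rangle$. By (B.5) and (B.1), $\|\varphi\|_Q\ge\sigma'-C\epsilon$ and $\|\varphi\|_{Q+v}\le CM$. By (B.7), $|\varphi(\Delta+u)-z\varphi(\Delta)|\le3r_i(\Delta)$. Telescoping over $N$ steps yields

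$$\|\varphi(\cdot+v)-z^N\varphi\|_Q\le CN|z|^N\epsilon.$$

Therefore $|z|^N(\sigma'-CN\epsilon)\le CM$. For large $C_1$, this gives $|z|^N\le C_2Z$ with a constant $C_2\ge1$. So all eigenvalues of $A_1$ and $A_2$ have modulus at most $R:=\min\{2,(C_2Z)^{1/N}\}$.

**Step 5: the recurrence.** Apply Cayley–Hamilton on the range of each $A_i$. This gives a monic polynomial $c$ of degree $n=2p+2$, with all roots of modulus at most $R$, such that $c(A_1)=c(A_2)=0$. Its coefficients satisfy $\sum_l|c_l|\le3^n$.

Define $X_k\in L^2(W\times P)$ by $X_k(\Delta,x')=E(\Delta+ku+x')$. For $k<n$ we have $W+ku+P\subset K$, so $\|X_k\|\le C\epsilon$. Iterating (B.7) gives

$$\|\Phi_i(\Delta+lu)-A_i^l\Phi_i(\Delta)\|_P\le3\cdot2^l\sum_{l'<l}r_i(\Delta+l'u).$$

Combine these estimates with the coefficients $c_l$, use $c(A_i)=0$, and take $L^2$ norms over $\Delta\in W+ku$. We obtain $\|\sum_lc_lX_{k+l}\|\le C^p\epsilon$ for $k\le N-n$. Lemma B.1 with $n_2=0$ now gives $\|X_{k_0}\|\le(CN)^{2p+2}\epsilon Z^t$.

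Finally, $y+2W\subset P$. So $\Delta+k_0u+P$ contains $x_0+W$ for each $\Delta\in W$, and $|W|^{1/2}\|E\|_{x_0+W}\le\|X_{k_0}\|$. This proves (B.4), and with it Theorem 1. ∎

#### B.3.3 Post-processing and sharpness

**Proof of Corollary 3.2.** The kernel $L_1$ is feasible, and its disagreement is at most $\eta_p(h_\star)^2$. Since $\bar{\mathcal D}_{\rm train}\le C\mu$, its objective value is at most $C\epsilon^2$. The output therefore satisfies $\mathcal R_{\rm train}(\vartheta)+V(\vartheta)+\eta_p(h_\star)^2\le C\epsilon^2$. Apply Theorem 1 with $\sqrt C\epsilon$ in place of $\epsilon$. This can only decrease $Z$. ∎

**Proof of Proposition 4.1.** Take a linear functional $\ell_0$ with $\max_D\ell_0=1$, and put $\ell=\ell_0-\max_K\ell_0$. Then $\ell(K)\subset[-1,0]$, $\ell(K_t)\subset[t-3,t]$, and $\max_{K_s}\ell=s$. Let $\lambda\in[1,\log Y]$ solve $\lambda^de^{\lambda+1}=Y$, and set $\varphi=e^{\lambda\ell}$.

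Shrinking $K$ and $K_t$ by the factor $1/\lambda$ about maximizers of $\ell$ shows that

$$\sigma_1(\varphi)=\mathbb E_{\mathcal D_{\rm train}}\varphi\ge e^{-1}\lambda^{-d},\qquad\mathbb E_{\mathcal D_{\rm test}}\varphi^2\ge\lambda^{-d}e^{2\lambda t-6}.$$

Take $h_0=e\lambda^d\sigma\varphi$ and $h_1=h_0+\epsilon\varphi$. Both have rank at most one and satisfy $\sigma_1(h_i)\ge\sigma$. Both are bounded on $K_1$ by $\lambda^de^{\lambda+1}(\sigma+\epsilon)=M$. Since $\varphi\le1$ on $K$, they differ there by at most $\epsilon$. Substituting $e^\lambda=Y/(e\lambda^d)$ gives the lower bound. ∎

### B.4 Extrapolation at Large Width

Call $q(x)=\sum_jP_j(x)e^{w_jx}$ a *growing sum of order at most $m$* if the $P_j$ are polynomials, $\operatorname{Re}w_j>0$, and $\sum_j(1+\deg P_j)\le m$. For a function $k$ on $(0,\infty)$, let $\Gamma_k$ be the operator on $L^2(0,\infty)$ with kernel $k(s+s')$. Its squared Hilbert–Schmidt norm is $\int_0^\infty s|k(s)|^2ds$.

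We use the theorem of Adamjan, Arov and Krein (1971), together with Kronecker's description of finite-rank Hankel operators (Peller, 2003, Chapters 1 and 4).

**Fact (AAK).** *If $\Gamma_k$ is Hilbert–Schmidt and $m\ge1$, there is a growing sum $q$ of order at most $m$ such that $\Gamma_{q(-\cdot)}$ has rank at most $m$ and $\|\Gamma_k-\Gamma_{q(-\cdot)}\|_{\rm op}=s_{m+1}(\Gamma_k)$.*

Write $G_m(y)=\exp(y+\sqrt{8my})$.

**Lemma B.2.** *If $q$ is a growing sum of order at most $m$, $0<\tau\le\ell$ and $\lambda>0$, then*

$$\|q\|_{(0,\tau)}\le G_m(\lambda\tau)\big(\|q\|_{(-\infty,0)}+e^{-\lambda\ell}\|q\|_{(-\infty,\ell)}\big).$$

*Proof.* For $F$ in the Hardy space $H^2$ of the right half-plane, put $\mathcal N_s(F)^2=\frac1{2\pi}\int|F(s+iy)|^2dy$. This is nonincreasing in $s\ge0$. List the exponents $w_j$ with multiplicity, and let $B(z)=\prod_j(z-w_j)/(z+\bar w_j)$.

The function $Q_a(z)=\int_{-\infty}^aq(x)e^{-z(x-a)}dx$ continues to a rational function with denominator $\prod_j(z-w_j)$ that vanishes at infinity. So $BQ_a\in H^2$, and Plancherel gives $\mathcal N_0(BQ_a)=\|q\|_{(-\infty,a)}$. For $F(z)=\int_0^\ell q(x)e^{-zx}dx=e^{-z\ell}Q_\ell(z)-Q_0(z)$, it follows that

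$$\mathcal N_\lambda(BF)\le\|q\|_{(-\infty,0)}+e^{-\lambda\ell}\|q\|_{(-\infty,\ell)}.$$

Let $w_j'=w_j$ if $\operatorname{Re}w_j\le\lambda$, and $w_j'=2\lambda-\bar w_j$ otherwise. The function $\tilde B(z)=\prod_j(z-w_j')/(z+\bar w_j)$ is bounded and analytic on the right half-plane, and $|\tilde B|=|B|$ on $\operatorname{Re}z=\lambda$. Hence $\mathcal N_{\lambda+r}(\tilde BF)\le\mathcal N_\lambda(BF)$ for $r>0$.

On the line $\operatorname{Re}z=\lambda+r$ we have $|z-w_j'|\ge r$. Also $|w_j'+\bar w_j|\le2\lambda$. So $|1/\tilde B|\le(1+2\lambda/r)^m$ on that line. Consequently

$$\|q\|_{(0,\tau)}\le e^{(\lambda+r)\tau}\mathcal N_{\lambda+r}(F)\le e^{\lambda\tau+r\tau+2m\lambda/r}\mathcal N_\lambda(BF).$$

Take $r=\sqrt{2m\lambda/\tau}$. ∎

The next lemma passes to approximate low rank. The error is small on the training side, so we can replace it there by zero and work on a half-line.

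**Lemma B.3.** *Let $\phi$ be a function on $(-1,1)$, and let $\mathsf H(s,s')=\phi(s+s'-1)$ on $(0,1)^2$. Let $L$ have rank at most $m$, and suppose that*

$$A=\|\mathsf H-L\|_{\rm HS}+\|\phi\|_{(-1,0)}\quad\text{and}\quad B=\|\mathsf H\|_{\rm HS}$$

*are finite. For $\delta,\lambda>0$ and $0\le x<x+\tau\le1-\delta$,*

$$\|\phi\|_{(0,x+\tau)}\le G_m(\lambda\tau)\Big(2\|\phi\|_{(0,x)}+\delta^{-1/2}\big(6\sqrt m\,A+e^{-\lambda(1-\delta-x)}B\big)\Big).$$

*Proof.* Let $\phi_+=\phi\mathbf 1_{(0,1)}$ and $k(s)=\phi_+(1-s)$. Reflect both variables of $L$ by $s\mapsto1-s$ and extend by zero. The result $L'$ has rank at most $m$, and $\|\Gamma_k-L'\|_{\rm HS}\le A$. Translates of growing sums are growing sums. So AAK gives a growing sum $q$ of order at most $m$ such that $\Gamma=\Gamma_{q(1-\cdot)}$ satisfies $\|\Gamma_k-\Gamma\|_{\rm op}\le A$.

Let $\Pi$ be the orthogonal projection onto the range of $L'-\Gamma$, which has dimension at most $2m$. Then

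$$\int_{-\infty}^1(1-s)|\phi_+(s)-q(s)|^2ds=\|\Pi(\Gamma_k-\Gamma)\|_{\rm HS}^2+\|(I-\Pi)(\Gamma_k-L')\|_{\rm HS}^2\le(2m+1)A^2.$$

On $(-\infty,1-\delta)$ we therefore have $\|\phi_+-q\|\le A':=2\sqrt{m/\delta}\,A$. On the same half-line, $\|\phi_+\|\le B/\sqrt\delta$. Lemma B.2, translated to $x$, gives

$$\|q\|_{(x,x+\tau)}\le G_m(\lambda\tau)\big(\|\phi\|_{(0,x)}+2A'+e^{-\lambda(1-\delta-x)}B/\sqrt\delta\big).$$

Conclude with $\|\phi\|_{(0,x+\tau)}\le\|\phi\|_{(0,x)}+A'+\|q\|_{(x,x+\tau)}$. ∎

We now integrate over chords of $K$.

**Lemma B.4.** *Let $\rho=0$, $0<\delta\le(1-t)/(13\beta)$ and $t'=t+12\beta\delta$, so that $t'\le1-2\delta$. For any function $E$ with $\|H[E]\|_\mu<\infty$, there is a nondecreasing function $\nu$ on $[0,1-\delta]$ with $\nu(0)=0$ and*

$$\|E\|_{K_t}\le\delta^{-(d+1)/2}\nu(t').\tag{B.8}$$

*Moreover, for all $m\ge1$, $\lambda>0$ and $0\le x<x+\tau\le1-\delta$,*

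$$\nu(x+\tau)\le G_m(\lambda\tau)\Big[2\nu(x)+C\delta^{-\frac{d+1}2}\Big(\sqrt m\,\big(\eta_m(E)+\|E\|_K\big)+e^{-\lambda(1-\delta-x)}\|H[E]\|_\mu\Big)\Big].\tag{B.9}$$

*Proof.* Put $W=\delta D$, and cover $K_t$ by sets $x_0+W$ as in (G2). By convexity, $K_{t'}=(1+t')K-t'K$. So by (G1), each center can be written as

$$x_0=a+t'v,\qquad v=a-b,\qquad a,b\in(1-3\beta\delta)K.$$

For $y\in2W$ and $y_1\in W$, consider the slice $\phi(x)=E(a+y+xv)$. Define

$$\nu(x)^2=\sum_{x_0}\int_{2W}\int_W\|\phi\|_{(0,x)}^2\,dy_1\,dy.$$

For $x\in[t'-\delta,t']$, the set $a+xv+2W$ contains $x_0+W$. Hence $\nu(t')^2\ge\delta|W|\,\|E\|_{K_t}^2$, which proves (B.8).

For $s,s'\in(0,1)$, put

$$\Delta=y_1+sv\in D,\qquad x'=y-y_1+b+s'v\in K.$$

Then $H[E](\Delta,x')=\phi(s+s'-1)$. A best rank-$m$ approximation of $H[E]$ thus restricts to a kernel $L$ of rank at most $m$ on almost every slice.

For fixed $s,s'$, the map $(y,y_1)\mapsto(\Delta,x')$ is injective and preserves volume. Also $a+y+xv\in K$ for $-1<x<0$. So the quantities $A$ and $B$ of Lemma B.3 have $L^2$ norms over $(x_0,y,y_1)$ at most

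$$C\delta^{-d/2}\big(\eta_m(E)+\|E\|_K\big)\quad\text{and}\quad C\delta^{-d/2}\|H[E]\|_\mu,$$

respectively. Lemma B.3 and Minkowski's inequality give (B.9). ∎

**Proof of Theorem 2.** The function $E$ of B.1 satisfies $\eta_{2p}(E)\le2\epsilon$, $\|E\|_K\le C\epsilon$ and $\|H[E]\|_\mu\le2M$. Apply Lemma B.4 with

$$\delta=\frac{1-t}{13\beta\Lambda},\quad m=2p,\quad x=0,\quad\tau=t',\quad\lambda=\Lambda.$$

Then $\lambda\tau\le1+t\Lambda$ and $e^{-\lambda(1-\delta)}M\le e\epsilon$. Therefore

$$\|E\|_{K_t}\le C\sqrt p\,\Lambda^{d+1}G_{2p}(1+t\Lambda)\,\epsilon.$$

Square this and use (B.2). ∎

### B.5 Extrapolation at Infinite Rank

**Proof of Theorem 3.** For $j\ge1$, let $p_j$ be the least $p$ with $a_p\le e^{-j}$, or $\infty$ if there is none. Then $\lfloor\log(1/a_p)\rfloor=\#\{j:p_j\le p\}$. Exchanging the order of summation shows that (3.2) is equivalent to $\sum_j1/p_j=\infty$.

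**Divergent series.** Let $E=h-h'$ with $h,h'\in\mathcal F$. Then $\|H[E]\|_\mu\le2$ and $\eta_{2p_j}(E)\le2e^{-j}$. Use Lemma B.4 with $\delta=(1-t)/(13\beta)$. Define

$$\tau_j=\frac{\delta}{2000}\min\{1,j/p_j\}\ \text{ if }p_j\le e^j,\qquad\tau_j=0\ \text{ otherwise}.$$

We claim that there is a $j_0$, independent of $E$, such that for $j\ge j_0$ and $0\le x\le t'$,

$$\|E\|_K\le e^{-j}\ \text{ and }\ \nu(x)\le e^{-j/2}\quad\Longrightarrow\quad\nu(x+\tau_j)\le e^{-j/4}.\tag{B.10}$$

This is trivial if $\tau_j=0$. Otherwise take $m=2p_j$ and $\lambda=j/\delta$ in (B.9). Then

$$\log G_m(\lambda\tau_j)\le\frac j{2000}+\frac{4j}{\sqrt{2000}}\le\frac j{10}.$$

Since $\sqrt m\le\sqrt2\,e^{j/2}$ and $1-\delta-x\ge\delta$, the bracket in (B.9) is at most $Ce^{-j/2}$. This proves (B.10).

By Cauchy condensation, $\sum_i2^i/p_{2^i}=\infty$. Capping each term at $1$ preserves divergence. The terms discarded in the definition of $\tau_j$ total at most $\sum_i2^ie^{-2^i}<\infty$. Hence $\sum_i\tau_{2^i}=\infty$.

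Fix $i_0$ with $2^{i_0}\ge j_0$, and choose $I$ with $\sum_{i=i_0}^I\tau_{2^i}\ge t'$. Suppose $\|E\|_K\le e^{-2^I}$. Starting from $\nu(0)=0$, apply (B.10) with $j=2^I,2^{I-1},\dots$ until the position reaches or passes $t'$. Each conclusion supplies the hypothesis of the next step. We obtain $\nu(t')\le e^{-2^{i_0}/4}$.

By (B.8), $\|E\|_{K_t}\le Ce^{-2^{i_0}/4}$. Since $i_0$ can be arbitrarily large and $I$ does not depend on $E$, Assumption 2.1 gives $\omega(\epsilon)\to0$.

**Convergent series.** Choose $x_0\notin K$ in the support of $\mathcal D_{\rm test}$. There is an affine function $\ell$ with $\ell(x_0)=0$, $|\ell|\le1$ on $K_1$, and $\ell\le-b$ on $K$ for some $b\in(0,1]$. Choose $j_0$ with $\sum_{j\ge j_0}6/p_j\le b/4$.

Let $\chi(s)=(1-2|s|/b)_+$. Let $\psi$ be the convolution of $\chi$ with the uniform laws on $[-6/p_j,6/p_j]$ for all $j\ge j_0$. Then $\psi$ is continuous, takes values in $[0,1]$, and vanishes outside $[-3b/4,3b/4]$. Also $\psi(0)\ge1/2$.

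At a frequency $|k|\ge p/2$, each uniform factor with $p_j\le p$ has Fourier transform of modulus at most $p_j/(6|k|)\le1/3$. There are at least $\log(1/a_p)-j_0$ such factors. Hence $|\hat\psi(k)|\le e^{j_0}a_p|\hat\chi(k)|$.

Truncate the Fourier series of $\psi$ on $[-\pi,\pi]$ to $|k|<p/2$. This leaves at most $p$ exponentials and has $L^2$ error at most $e^{j_0}a_p$. Composing with $\ell(\Delta+x')$ gives a real kernel of rank at most $p$. Because $\ell(\Delta+x')$ has a bounded density under $\mu$, we get $\eta_p(\psi\circ\ell)\le C'a_p$ for all $p$, with $C'\ge1$ independent of $p$.

Both $0$ and $(\psi\circ\ell)/C'$ therefore belong to $\mathcal F$. They agree on $K$ and differ on a neighborhood of $x_0$, so $\omega(0)>0$. ∎
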